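\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Strong log-concavity along a subspace: counterexamples and sharp bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Let $d\mu(z)=e^{-V(z)}dz$ be a log-concave probability measure on $\R^n$ and let $E$ be a subspace of codimension $k$, with $1\le k\le n-1$. We split a random vector of law $\mu$ as $Z=(X,Y)\in E\oplus E^\perp$ and set $Q=\Cov(Y)$. The Poincar\'e constant $c_P(\mu)$ is the least $c$ such that $\Var_\mu(f)\le c^2\,\E_\mu|\nabla f|^2$ for all locally Lipschitz $f$. The concentration function $\alpha_\mu(r)$ is the supremum of $\mu\{d(\cdot,S)>r\}$ over sets $S$ of measure $1/2$. The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide universal constants, and $\norm{\xi}_p=(\E|\xi|^p)^{1/p}$.

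Bizeul \cite{Biz} studied the measures which satisfy the partial Bakry--\'Emery condition
\begin{equation}\label{eq:on}
\nabla^2V\ge \eta P_E,
\end{equation}
where $\eta>0$ and $P_E$ is the orthogonal projection onto $E$. Let $\Psi_k$ be the supremum of $c_P$ over isotropic log-concave measures on $\R^k$, and put $\Gamma_k=\Psi_k^2\max(\log k,1)$. Using stochastic localization, he deduced from \eqref{eq:on} that
\begin{align}
c_P(\mu)&\lesssim \max\Big(\eta^{-1/2},\ \Gamma_k^{1/2}\norm{Q}_{op}^{1/2}\Big),\label{eq:bizP}\\
\alpha_\mu(r)&\lesssim \exp\Big(-c\min\Big(\frac{r}{\norm{Q}_{op}^{1/2}},\ \eta r^2,\ \frac{r^2}{\Gamma_k\norm{Q}_{op}}\Big)\Big).\label{eq:bizC}
\end{align}
The KLS conjecture has since been proved \cite{BKL,SZ,BK}: every log-concave measure satisfies
\begin{equation}\label{eq:kls}
c_P(\mu)^2\simeq\norm{\Cov(Z)}_{op}.
\end{equation}
As \eqref{eq:on} forces $\Cov(X)\le \eta^{-1}I$, the factor $\Gamma_k$ can now be erased from \eqref{eq:bizP}, and the resulting bound is attained by Gaussian measures. Any further improvement of its order has to come from the hypothesis.

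There is a natural candidate. We say that $\mu$ is \emph{$\eta$-strongly log-concave along $E$} if $V:\R^n\to\R\cup\{+\infty\}$ is convex and $x\mapsto V(x,y)-\eta|x|^2/2$ is convex on $E$ for each $y\in E^\perp$. For a smooth convex $V$ this reads
\begin{equation}\label{eq:along}
P_E\nabla^2V P_E\ge\eta P_E .
\end{equation}
Condition \eqref{eq:along} is weaker than \eqref{eq:on}, and only asks that the conditional laws of $X$ given $Y$ be strongly log-concave. Criteria that assemble a functional inequality from conditional laws and a marginal, such as the two-scale criterion of \cite{GOVW}, require a bound on the mixed derivatives of $V$. One may hope that convexity can replace this bound.

One obstruction is trivial. The \emph{shears} $(X,Y)\mapsto(X-AY,Y)$, where $A$ is linear, preserve both \eqref{eq:along} and $Q$, and can make $c_P$ arbitrarily large. We therefore allow $\mu$ to be sheared first, for instance so that $X$ and $Y$ are uncorrelated. For Gaussian measures this turns \eqref{eq:along} into \eqref{eq:on}. In general $\Cov(X\mid Y)\le\eta^{-1}I$, and the issue is how far the conditional mean $\E[X\mid Y]$ can be from an affine function.

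We show that neither \eqref{eq:bizP} nor \eqref{eq:bizC} extends to \eqref{eq:along}, and we determine what is lost. The main result is the following family of examples.

\begin{theorem}\label{thm:lower}
Let $j,k\ge1$ be integers and let $p\ge2$.
\begin{enumerate}
\item[(i)] There is a probability measure on $\R^j\times\R^k$ with smooth potential, $1$-strongly log-concave along $\R^j$, for which $X$ and $Y$ are uncorrelated, $Q=I_k$, and
\[
\Cov(X)=\sigma^2I_j\qquad\text{with}\qquad \sigma^2\gtrsim 1+\sqrt{k/j}.
\]
When $j=1$, this measure and all its shears have Poincar\'e constant $\gtrsim k^{1/4}$.
\item[(ii)] There is a probability measure on $\R\times\R^k$ with smooth potential, $1$-strongly log-concave along $\R$, such that $\norm{X-\ell(Y)}_p\gtrsim (kp)^{1/4}+\sqrt p$ for every affine function $\ell$.
\end{enumerate}
\end{theorem}

Up to universal constants, these examples are the worst possible for all $j$, $k$ and $p$.

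\begin{theorem}\label{thm:upper}
Let $\mu$ be $\eta$-strongly log-concave along a subspace $E$ of codimension $k$.
\begin{enumerate}
\item[(i)] If $X$ and $Y$ are uncorrelated, the $j$-th largest eigenvalue of $\Cov(X)$ satisfies $\lambda_j\lesssim \eta^{-1}\big(1+\sqrt{k/j}\big)$, and
\[
c_P(\mu)\lesssim\max\Big(\frac{k^{1/4}}{\sqrt\eta},\ \norm{Q}_{op}^{1/2}\Big).
\]
\item[(ii)] For every unit vector $\theta\in E$ and every $p\ge2$ there is an affine function $\ell$, depending on $\theta$ and $p$, such that
\[
\norm{\langle X,\theta\rangle-\ell(Y)}_p\lesssim\frac{(kp)^{1/4}+\sqrt p}{\sqrt\eta}.
\]
\end{enumerate}
\end{theorem}

An isotropic measure can satisfy \eqref{eq:on} only for $\eta\le1$. Rescaling $X$ in Theorem \ref{thm:lower}(i) and using Theorem \ref{thm:upper}(i), we get the corresponding threshold for \eqref{eq:along}.

\begin{coro}
Let $1\le j<n$. The supremum of all $\eta$ for which some isotropic measure on $\R^n$ is $\eta$-strongly log-concave along a $j$-dimensional subspace is $\simeq\sqrt{n/j}$.
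\end{coro}

We turn to Gaussian concentration. Applying \eqref{eq:bizC} to $(X,\varepsilon Y)$ and letting $\varepsilon\to0$ gives Gaussian tails for $X$. Under \eqref{eq:along} this conclusion fails in the plane, for every shear, even when $Y$ is itself strongly log-concave.

\begin{theorem}\label{thm:tails}\leavevmode
\begin{enumerate}
\item[(i)] There is a probability measure on $\R\times\R$ with smooth potential, $1$-strongly log-concave along the first axis, such that the law of $Y$ is $1$-strongly log-concave and
\[
\E\exp\big(c|X-bY|^\alpha\big)=+\infty\qquad\text{for all } b\in\R,\ c>0,\ \alpha>4/3 .
\]
In particular it satisfies no logarithmic Sobolev inequality.
\item[(ii)] In any dimension, if $\mu$ is strongly log-concave along $E$ and $\E e^{c|Y|^2}<\infty$ for some $c>0$, then $\E\exp(c'|Z|^{4/3})<\infty$ for some $c'>0$ depending on $\mu$.
\end{enumerate}
\end{theorem}

\begin{remark}
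The examples are elementary. The upper bounds, namely Theorems \ref{thm:upper} and \ref{thm:tails}(ii), rest on Dar's strengthening of the Brunn--Minkowski inequality, stated as Theorem \ref{thm:dar} below. It was conjectured in \cite{Dar}, proved in the plane by Xi and Leng \cite{XL}, and proved in all dimensions in the recent preprint \cite{DarProof}. That Dar's inequality yields stability estimates with good dependence on the dimension was observed by Segal \cite{Seg}. Theorem \ref{thm:upper}(i) also uses the slicing theorem \cite{KL} and, for the Poincar\'e constant, \eqref{eq:kls}. The idea behind Theorem \ref{thm:tails}(i), a shear that changes with the scale, was suggested by the twisted sums of Kalton and Peck \cite{KP}.
\end{remark}

\begin{remark}
By the Gromov--Milman inequality \cite{GM}, Theorem \ref{thm:upper}(i) gives $\alpha_\mu(r)\le\exp(-cr/k^{1/4})$ when $X,Y$ are uncorrelated, $\eta=1$ and $\norm{Q}_{op}\le1$. This is optimal at all scales $r$. Indeed, take $(X,Y)$ from Theorem \ref{thm:lower}(i) with $j=1$ and codimension $k-1$ (for $k=1$, take a standard Gaussian $X$ and no $Y$). Let $\xi$ be an independent symmetric exponential variable with the same variance $\sigma^2\gtrsim\sqrt k$ as $X$. Then $X'=(X-\xi)/2$ and $Y'=\varepsilon(Y,X+\xi)$ are uncorrelated, and $\Cov(Y')\le I$ for small $\varepsilon$. Their joint law is $1$-strongly log-concave along the first axis, because $X'-X$ is a function of $Y'$. Yet $X'$ exceeds its median by $r$ with probability $\gtrsim e^{-Cr/\sigma}$.
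\end{remark}

The next lemma allows us to discard directions of $E$.

\begin{lemma}\label{lem:marginal}
If $\mu$ is $\eta$-strongly log-concave along $E$ and $F\subset E$ is a subspace, then the law of $(P_FX,Y)$ is $\eta$-strongly log-concave along $F$.
\end{lemma}

\begin{proof}
This law is log-concave by Pr\'ekopa's theorem. For fixed $y$, the function $x\mapsto e^{\eta|P_Fx|^2/2-V(x,y)}$ is log-concave on $E$. By the same theorem it remains so after integration over $E\cap F^\perp$.
\end{proof}

We end the introduction with some standard tools. A real log-concave variable $\xi$ satisfies Borell's moment comparison
\begin{equation}\label{eq:borell}
\norm{\xi}_q\le C_0\,\frac qp\,\norm{\xi}_p\qquad(q\ge p\ge1),
\end{equation}
with $C_0\ge1$ universal. Its density is at most $\Var(\xi)^{-1/2}$, and $\PP(\xi\le\E\xi)\ge1/e$ by Gr\"unbaum's inequality; see \cite{BGVV}. The potential of a log-concave vector $Z$ in $\R^n$ is concentrated \cite{BM,FMW}: with $c>0$ universal,
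\begin{equation}\label{eq:info}
\PP\big(|V(Z)-\E V(Z)|>t\big)\le2\exp\big(-c\min(t^2/n,\,t)\big)\qquad(t>0).
\end{equation}
Finally, let $V$ be finite and convex, and let $\varphi$ be a smooth, radial, compactly supported probability density. Then $V*\varphi$ is smooth and convex, $V*\varphi\ge V$ by Jensen's inequality, and $V*\varphi$ keeps any strong convexity that $V$ has along $E$. We refer to this operation as mollification.

\section{Construction of the examples}

We start in $\R\times\R^k$. Fix $k\ge1$ and $p\ge2$, and set
\[
a=(kp)^{1/4},\qquad R=\frac ka,\qquad s=s(y)=(|y|-R)_+ .
\]
Consider the potential
\begin{equation}\label{eq:example}
V(x,y)=\frac12\max(-x,\,x+s)^2-ax+\frac{a^2}2 .
\end{equation}
For $0\le s\le a$, the fibre above $y$ has its mode at $x=a-s$, where $V=as$. The radius $R$ is chosen so that the growth of the spheres $\{|y|=R+s\}$ cancels this cost to first order. The centre of the fibre can then travel a distance $a$.

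\begin{lemma}\label{lem:convex}
The function $V$ is convex, and $x\mapsto V(x,y)-x^2/2$ is convex for every $y$. Moreover
\begin{equation}\label{eq:branch}
V(x,y)\ge\frac12(x+s-a)^2+as,\qquad\text{with equality if }x\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\max(-x,x+s(y))$ is convex in $(x,y)$ and is at least $s/2\ge0$, so its square is convex. Distinguishing the cases $x\ge-s/2$ and $x\le-s/2$, we see that
\[
\max(-x,x+s)^2=\max\big(x^2,(x+s)^2\big)=x^2+(2xs+s^2)_+ .
\]
The last expression gives the strong convexity in $x$, and the middle one gives \eqref{eq:branch}.
\end{proof}

\begin{lemma}\label{lem:density}
Let $(X,Y)$ have density proportional to $e^{-V}$. Then the density of $X$ is at least $e^{-7p}/a$ on $[0,a]$.
\end{lemma}

\begin{proof}
The image of Lebesgue measure under $y\mapsto\rho=|y|-R$ is a multiple of $(1+\rho/R)^{k-1}d\rho$ on $(-R,\infty)$. The multiple cancels in what follows, so we omit it. For $s\ge0$ put $u=as/\sqrt k$ and
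\[
w(s)=(1+s/R)^{k-1}e^{-as}=\big(1+u/\sqrt k\big)^{k-1}e^{-\sqrt k\,u}.
\]
The quantity
\[
k\log\big(1+u/\sqrt k\big)-\sqrt k\,u=-\int_0^u\frac{t\,dt}{1+t/\sqrt k}
\]
lies between $-u^2/2$ and $\log(1+u)-u$. Hence
\begin{equation}\label{eq:w}
\frac{e^{-u^2/2}}{1+u}\le w(s)\le(1+u)e^{-u}.
\end{equation}
By \eqref{eq:branch}, $\int e^{-V}dx\le\sqrt{2\pi}\,e^{-as}$. Since $a^2\ge\sqrt k\ge1$, the total mass of $e^{-V}$ is at most
\[
\sqrt{2\pi}\Big(\frac Rk+\int_0^\infty w(s)\,ds\Big)\le\sqrt{2\pi}\Big(\frac1a+\frac{2\sqrt k}a\Big)\le3\sqrt{2\pi}\,a .
\]
Now let $x\in[0,a]$. For $s\in[a-x,a-x+1]\subset[0,2a]$ we have $u\le2\sqrt p$, so $w(s)\ge e^{-4p}$ by \eqref{eq:w}. The equality case of \eqref{eq:branch} gives
\[
\int e^{-V(x,y)}dy\ge\int_{a-x}^{a-x+1}e^{-(x+s-a)^2/2}\,w(s)\,ds\ge e^{-1/2-4p}.
\]
It remains to divide by the total mass and to note that $3\sqrt{2\pi e}\le e^3$.
\end{proof}

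The planar example is built one scale at a time. Call $W:\R^2\to[0,\infty)$ \emph{admissible} if it is convex, if $x\mapsto W(x,y)-x^2/2$ is convex for every $y$, and if $W(z)\le A(1+|z|^2)$ for some $A\ge1$.

\begin{lemma}\label{lem:glue}
Let $W$ be admissible and let $R\ge1$. There is a constant $B$, depending only on $W$ and $R$, with the following property. For every sufficiently large $L$ there is an admissible $W'$ which equals $W$ on $\{|z|\le R\}$ and satisfies $W'(L^3,L^2)\le BL^4$.
\end{lemma}

\begin{proof}
Put $D=5R^2$ and $B=15AD$, and assume $L^2\ge2D$. Define
\[
N(x,y)=(x-Ly)^2+L^2|y|,\qquad U=B\,(N-DL^2),\qquad \Omega=\{N<2DL^2\}.
\]
The function $U$ is convex, and $U-x^2/2$ is convex in $x$. On $\partial\Omega$ we have $|y|\le2D$ and $|x|\le2DL+\sqrt{2D}\,L\le3DL$, and therefore
\[
W\le14AD^2L^2<BDL^2=U\qquad\text{on }\partial\Omega .
\]
Let $W'=\max(W,U)$ on $\Omega$ and $W'=U$ elsewhere. Then $W'=U$ near $\partial\Omega$, so near every point $W'$ coincides with $\max(W,U)$ or with $U$. Both convexity requirements are local, hence they hold for $W'$. As $W'$ is nonnegative and $\Omega$ is bounded, $W'$ is admissible.

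If $|z|\le R$, then $N(z)\le4R^2L^2+RL^2\le DL^2$. Thus $z\in\Omega$ and $U(z)\le0$, which gives $W'(z)=W(z)$. Finally $N(L^3,L^2)=L^4\ge2DL^2$, so $W'(L^3,L^2)=U(L^3,L^2)\le BL^4$.
\end{proof}

\section{Control of the overlap of translates}

In this section $Z$ is an arbitrary centered log-concave vector in $\R^n$, with law $\mu$ and density $f=e^{-V}$. For $p\ge2$, its centroid body is
\[
\ZZ_p=\big\{v\in\R^n:\ \langle v,\theta\rangle\le\norm{\langle Z,\theta\rangle}_p\ \text{ for all }\theta\in\R^n\big\}.
\]
We study the overlap
\[
G(v)=\int_{\R^n}\min\big(f(z),f(z-v)\big)\,dz .
\]
This function is even and continuous, and it is log-concave by Pr\'ekopa's theorem. Strong log-concavity along $E$ makes $G$ small on $E$. We bound it from below in all directions, using the following result.

\begin{theorem}[Dar's inequality, \cite{DarProof}]\label{thm:dar}
Let $K,L\subset\R^d$ be convex bodies and let $M=\max_{u\in\R^d}|K\cap(L+u)|$, where $|\cdot|$ denotes volume. Then
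\[
|K+L|^{1/d}\ge M^{1/d}+\Big(\frac{|K|\,|L|}{M}\Big)^{1/d}.
\]
\end{theorem}

\begin{lemma}\label{lem:slices}
Let $K\subset\R\times\R^d$ be a convex body whose slices $K_t=\{u:(t,u)\in K\}$ all have volume at most $A$. Suppose that $|K_a|,|K_b|\ge Ae^{-q}$ for some $a<b$ and $q\ge0$. Then there is $v\in\R\times\R^d$, with first coordinate $(b-a)/2$, such that
\[
|K\cap(K+v)|\ge\tfrac12\,e^{-q-\sqrt{dq/2}}\,|K| .
\]
\end{lemma}

\begin{proof}
Choose $u$ to maximize the volume of $S=K_b\cap(K_a+u)$, and write $|S|=Ae^{-\beta}$. By convexity $K_a+K_b\subset2K_{(a+b)/2}$. So Theorem \ref{thm:dar} gives
\[
2\ge e^{-\beta/d}+e^{(\beta-2q)/d}=2e^{-q/d}\cosh\frac{\beta-q}d .
\]
Since $\operatorname{arccosh}(e^t)=t+\log\big(1+\sqrt{1-e^{-2t}}\big)\le t+\sqrt{2t}$, it follows that $\beta\le2q+\sqrt{2dq}$.

Set $v=\frac12(b-a,u)$. The set $\{b\}\times S$ lies in $K\cap(K+2v)$, and hence $\frac12(\{b\}\times S)+\frac12K\subset K\cap(K+v)$. Applying the Brunn--Minkowski inequality in each slice, we get
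\[
|K\cap(K+v)|\ge\frac12\int\sqrt{|S|\,|K_t|}\,dt\ge\frac12\sqrt{\frac{|S|}A}\int|K_t|\,dt=\frac12e^{-\beta/2}|K| .\qedhere
\]
\end{proof}

The lemma prescribes only one coordinate of the translation. This suffices, because the level sets of $G$ are convex.

\begin{prop}\label{prop:overlap}
There is a universal constant $C$ such that, for all $p\ge2$ and $v\in\frac14\ZZ_p$,
\[
G(v)\ge\exp\big(-C(\sqrt{np}+p)\big).
\]
\end{prop}

\begin{proof}
The set $\mathcal D=\{G\ge e^{-C(\sqrt{np}+p)}\}$ is closed, convex and symmetric. To prove $\frac14\ZZ_p\subset\mathcal D$, it is enough to find for each $\theta\neq0$ a vector $v\in\mathcal D$ with $|\langle v,\theta\rangle|\ge\frac14\norm{\langle Z,\theta\rangle}_p$. After a linear change of variables we may assume that $\langle Z,\theta\rangle=Z_1$ and $\norm{Z_1}_p=1$. Below, $C_1,C_2,C_3$ are universal constants.

\medskip\noindent\emph{Step 1: two separated slabs.} By the Paley--Zygmund inequality and \eqref{eq:borell}, there is $C_1\ge1$ such that
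\[
\PP(|Z_1|\ge1/2)\ge(1-2^{-p})^2\,\norm{Z_1}_{2p}^{-2p}\ge4e^{-C_1p}.
\]
With $\kappa=e^{C_1}$, Markov's inequality gives $\PP(|Z_1|>\kappa)\le e^{-C_1p}$. After changing the sign of $Z_1$ if necessary, we obtain
\begin{equation}\label{eq:slabs}
\PP(1/2\le Z_1\le\kappa)\ge e^{-C_1p},\qquad \PP(-\kappa\le Z_1\le0)\ge e^{-1}-e^{-C_1p}\ge e^{-C_1p},
\end{equation}
where the second bound uses Gr\"unbaum's inequality.

\medskip\noindent\emph{Step 2: passing to a convex body.} We use the classical lifting of a density to a body in higher dimension (see for instance \cite{AKM}), but we may add only $O(n+p)$ dimensions. Let $h=\E V(Z)$. By \eqref{eq:info} there is $C_2\ge2$ such that, for $\tau=C_2(\sqrt{np}+p)$,
\begin{equation}\label{eq:typical}
\PP(|V(Z)-h|>\tau)\le\tfrac12e^{-C_1p}.
\end{equation}
Let $m=\lceil\tau^2/p\rceil$, so that $2\tau\le m\lesssim n+p$, and define
\[
\tilde f=e^{-h}\Big(1-\frac{V-h}m\Big)_+^m .
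\]
Then $\tilde f\le f$ everywhere. Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we also have $\tilde f\ge e^{-\tau^2/m}f\ge e^{-p}f$ on $\{|V-h|\le\tau\}$. By \eqref{eq:slabs} and \eqref{eq:typical}, the integral of $\tilde f$ over each of the two slabs is at least $\frac12e^{-(C_1+1)p}$.

Modifying $V$ on a null set, we take it lower semicontinuous. Let $\norm{\cdot}$ be a norm on $\R^m$ whose unit ball has volume $e^{-h}$. Then
\[
K=\Big\{(z,w)\in\R^n\times\R^m:\ \norm{w}+\frac{V(z)-h}m\le1\Big\}
\]
is a convex body whose fibre above $z$ has volume $\tilde f(z)$. Let $K_t$ be its slice at $z_1=t$. The slabs have width at most $\kappa$, so there are $a\in[-\kappa,0]$ and $b\in[1/2,\kappa]$ with
\[
|K_a|\ge e^{-C_3p},\qquad |K_b|\ge e^{-C_3p},\qquad\text{and also}\qquad |K|\ge e^{-C_3p}.
\]
On the other hand $|K_t|$ is bounded by the density of $Z_1$, which is at most $1/\norm{Z_1}_2\le C_0p$. Enlarging $C_3$, we have $|K_t|\le e^{C_3p}$ for all $t$.

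\medskip\noindent\emph{Step 3: conclusion.} Apply Lemma \ref{lem:slices} with $A=e^{C_3p}$, $q=2C_3p$ and $d=n+m-1\lesssim n+p$. We get $(v,v')\in\R^n\times\R^m$ with $v_1=(b-a)/2\ge1/4$ and
\[
G(v)\ge\int\min\big(\tilde f(z),\tilde f(z-v)\big)\,dz\ge\big|K\cap\big(K+(v,v')\big)\big|\ge e^{-C(\sqrt{np}+p)}
\]
for a universal constant $C$. With this choice of $C$ we have $v\in\mathcal D$, as required.
\end{proof}

\begin{coro}\label{coro:section}
If $\mu$ is centered and $\eta$-strongly log-concave along $E\subset\R^n$, and $p\ge2$, then every $v\in\ZZ_p\cap E$ satisfies $\eta|v|^2\lesssim\sqrt{np}+p$.
\end{coro}

\begin{proof}
For $u\in E$ and $z\in\R^n$,
\[
\max\big(V(z),V(z-u)\big)\ge\frac{V(z)+V(z-u)}2\ge V(z-u/2)+\frac{\eta|u|^2}8 .
\]
Thus $G(u)\le e^{-\eta|u|^2/8}$. Compare this with Proposition \ref{prop:overlap} at $u=v/4$.
\end{proof}

To reach all the eigenvalues we need a long vector in each section of the centroid body. We use the slicing theorem of Klartag and Lehec \cite{KL}: an isotropic log-concave density on $\R^j$ is bounded by $L_0^j$, where $L_0$ is universal.

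\begin{lemma}\label{lem:long}
Let $\Sigma=\Cov(Z)$. Every subspace $F\subset\R^n$ of dimension $j\ge1$ contains a vector $v\in\ZZ_{2j}$ with $\langle\Sigma^{-1}v,v\rangle\gtrsim j$.
\end{lemma}

\begin{proof}
By linear invariance we may take $\Sigma=I$. Let $\Lambda(\theta)=\log\E e^{\langle Z,\theta\rangle}$ and let $\Lambda^*$ be its Legendre transform. The domain of $\Lambda$ is open, since integrable log-concave functions decay exponentially. We may therefore use the following standard facts on exponential families. The sublevel sets of $\Lambda^*$ are compact subsets of the interior of the support of $\mu$, where $\Lambda^*$ is smooth. Each point $a$ of this interior is the barycenter of an exponential tilt $\mu_a$ of $\mu$, and
\[
\Lambda^*(a)=H(\mu_a\,|\,\mu),\qquad \nabla^2\Lambda^*(a)=\Cov(\mu_a)^{-1},
\]
where $H$ is the relative entropy.

Set $\varepsilon=(2\pi e^5L_0^2)^{-1}$ and suppose that $\Lambda^*(a)\le j$. We claim that $\Cov(\mu_a)$ has fewer than $j$ eigenvalues in $(0,\varepsilon]$. Otherwise, project both measures onto the span of $j$ corresponding eigenvectors. The marginal of $\mu_a$ has entropy at most $\frac j2\log(2\pi e\varepsilon)$, and that of $\mu$ has density at most $L_0^j$. Relative entropy decreases under projection, so
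\[
j\ge H(\mu_a\,|\,\mu)\ge-\frac j2\log(2\pi e\varepsilon)-j\log L_0=2j,
\]
which is absurd. The remaining eigenvectors therefore span a subspace of codimension less than $j$. It contains a unit vector $\theta\in F$, and this vector satisfies $\langle\nabla^2\Lambda^*(a)\theta,\theta\rangle\le1/\varepsilon$.

Now let $a$ minimize $\Phi=\Lambda^*-|\cdot|^2/\varepsilon$ over the compact set $F\cap\{\Lambda^*\le j\}$. We have just seen that $\Phi$ has a negative second derivative at $a$ in some direction of $F$. So $a$ is not a relative interior point of this set, and $\Lambda^*(a)=j$. From $\Phi(a)\le\Phi(0)=0$ we get $|a|^2\ge\varepsilon j$.

It remains to check that a universal multiple of $a$ lies in $\ZZ_p$, where $p=2j$. This comparison is well known (cf.\ \cite{LW}), and we recall the argument. Let $\xi=\langle Z,\theta\rangle$ satisfy $\norm{\xi}_p=1$, and put $t=p/(2eC_0)$. By \eqref{eq:borell}, $\E|\xi|^i\le1+(C_0i/p)^i$ for all integers $i\ge1$. Hence
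\[
\E e^{t\xi}\le e^t+\sum_{i\ge1}(eC_0t/p)^i\le e^p+1\le e^{2p}.
\]
Therefore $t\langle a,\theta\rangle\le\Lambda^*(a)+\Lambda(t\theta)\le3p$, which shows that $v=a/(6eC_0)$ belongs to $\ZZ_p$.
\end{proof}

\section{Proof of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $(X,Y)$ be as in Lemma \ref{lem:density}. At least half of the interval $[0,a]$ lies at distance $a/4$ or more from $\E X$, so
\begin{equation}\label{eq:spread}
\norm{X-\E X}_p\ge\Big(\frac{e^{-7p}}2\Big)^{1/p}\,\frac a4\gtrsim(kp)^{1/4}.
\end{equation}
We now mollify the potential \eqref{eq:example} at a small scale. By dominated convergence, the bound $\norm{X-\E X}_p\gtrsim(kp)^{1/4}$ persists. The new measure has a smooth potential, is $1$-strongly log-concave along $\R$ by Lemma \ref{lem:convex}, and is even in $y$. In particular $\E[Y\mid X]=0$, so $X$ and $Y$ are uncorrelated. For every affine $\ell$, Jensen's inequality gives
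\[
\norm{X-\ell(Y)}_p\ge\norm{X-\ell(0)}_p\ge\tfrac12\norm{X-\E X}_p\gtrsim(kp)^{1/4}.
\]
This proves (ii) when $p\le k$. When $p>k$, the standard Gaussian measure gives the required order $\sqrt p$.

The standard Gaussian measure also settles (i) when $j>k$. If $j\le k$, take $j$ independent copies of the example above, with $p=2$ and with $\lfloor k/j\rfloor$ in place of $k$. Complete $Y$ to a vector of $\R^k$ with independent Gaussian coordinates. Then $\Cov(X)=\sigma^2I_j$, and $\sigma^2\gtrsim\sqrt{k/j}$ by \eqref{eq:spread}. A linear change of $Y$ alone makes $Q=I_k$ without affecting the other properties. Finally, let $j=1$. Testing the Poincar\'e inequality on the first coordinate shows that the shear $(X-\langle b,Y\rangle,Y)$ has $c_P^2\ge\sigma^2+|b|^2\gtrsim\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume that $\mu$ is centered.

(i) Let $F\subset E$ be spanned by $j$ orthonormal eigenvectors of $\Cov(X)$ with eigenvalues $\lambda_1,\dots,\lambda_j$. By Lemma \ref{lem:marginal}, the vector $(P_FX,Y)$, which has dimension $j+k$, is $\eta$-strongly log-concave along $F$. Its covariance $\Sigma$ is block diagonal, so $\lambda_j\langle\Sigma^{-1}v,v\rangle\le|v|^2$ for $v\in F$. Taking $v$ from Lemma \ref{lem:long} and applying Corollary \ref{coro:section} with $p=2j$, we obtain
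\[
\eta\,\lambda_j\,j\lesssim\eta|v|^2\lesssim\sqrt{(j+k)j}+j .
\]
This is the eigenvalue bound. Since $\norm{\Cov(Z)}_{op}=\max(\lambda_1,\norm{Q}_{op})$, the bound on $c_P(\mu)$ follows from \eqref{eq:kls}.

(ii) By Lemma \ref{lem:marginal} we may assume that $E=\R\theta$, so that $X$ is real and $n=k+1$. Let $\delta=\min_b\norm{X-\langle b,Y\rangle}_p$. By homogeneity, $t\delta\le\norm{tX+\langle b,Y\rangle}_p$ for all $t\in\R$ and $b\in E^\perp$. This says that $\delta\theta\in\ZZ_p$, and Corollary \ref{coro:section} gives $\eta\delta^2\lesssim\sqrt{kp}+p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tails}]
(i) Start from $W_0=x^2/2$ and $R_1=1$. Given $W_{i-1}$ and $R_i$, let $B_i$ be the constant of Lemma \ref{lem:glue}. Choose $L_i\ge i$ large enough for the lemma and such that $\log L_i\ge B_i+1$. Let $W_i$ be the resulting function, and put $z_i=(L_i^3,L_i^2)$ and $R_{i+1}=R_i+|z_i|$.

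On every bounded set the sequence $(W_i)$ is eventually constant. Its limit $W$ is convex, $W-x^2/2$ is convex in $x$, and $W(z_i)=W_i(z_i)\le B_iL_i^4$. The function $V_0=W+y^2/2$ equals $|z|^2/2$ on the unit disc, so $V_0(z)\ge|z|-1/2$ by convexity and $e^{-V_0}$ is integrable. Also $V_0(z_i)\le L_i^4\log L_i$. Taking midpoints between $z_i$ and the unit disc, we see that $V_0\le L_i^4\log L_i$ on the disc of radius $1/2$ centered at $z_i/2$.

Let $V$ be a mollification of $V_0$ by a kernel supported in $\{|z|\le1/4\}$, and let $\mu$ have density proportional to $e^{-V}$. Then $\mu$ is $1$-strongly log-concave along the first axis. As $V-y^2/2$ is convex, the law of $Y$ is $1$-strongly log-concave by Pr\'ekopa's theorem.

Fix $b\in\R$. On the disc of radius $1/4$ centered at $z_i/2$ we have $V\le L_i^4\log L_i$, and also $x-by\ge L_i^3/3$ once $i$ is large. Hence, for some $\gamma>0$ independent of $i$,
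\[
\E\exp\big(c|X-bY|^\alpha\big)\ge\gamma\exp\big(c\,3^{-\alpha}L_i^{3\alpha}-L_i^4\log L_i\big).
\]
The right-hand side tends to infinity when $\alpha>4/3$. A logarithmic Sobolev inequality is excluded because, by Herbst's argument, it would give Gaussian tails for $X$.

(ii) A translation and a shear affect neither the assumptions nor the conclusion, so we take $Z$ centered and $X,Y$ uncorrelated. The assumption on $Y$ provides $\beta\ge1$ such that $\norm{\langle b,Y\rangle}_p\le\beta\sqrt p\,\norm{\langle b,Y\rangle}_2$ for all $b$ and all $p\ge2$.

Let $\xi=\langle X,\theta\rangle$ with $\theta\in E$ a unit vector. Let $p\ge4$ and $q=\sqrt p$. The proof of Theorem \ref{thm:upper}(ii) gives $b\in E^\perp$ with
\[
\delta:=\norm{\xi-\langle b,Y\rangle}_q\lesssim k^{1/4}\sqrt{q/\eta}.
\]
By orthogonality, $\norm{\langle b,Y\rangle}_2\le\norm{\xi-\langle b,Y\rangle}_2\le\delta$. Using \eqref{eq:borell},
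\[
\norm{\xi}_p\le\norm{\xi-\langle b,Y\rangle}_p+\norm{\langle b,Y\rangle}_p\le C_0\frac pq\,\delta+\beta\sqrt p\,\delta\lesssim\frac{\beta k^{1/4}}{\sqrt\eta}\,p^{3/4}.
\]
Thus every coordinate of $Z$, and therefore $|Z|$, has $L^p$ norm $O(p^{3/4})$. Expanding the exponential, we conclude that $\E\exp(c'|Z|^{4/3})<\infty$ for small $c'>0$.
\end{proof}

\end{document}
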